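\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\W}{\mathsf W}
\newcommand{\Z}{\mathsf Z}
\newcommand{\Sc}{\mathsf S}
\newcommand{\M}{\mathcal M}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Proximal Reinforcement Learning without Unique Bridge Functions:\\ The Efficiency Bound for POMDPs with Finitely Many Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bennett and Kallus showed how to evaluate a policy from confounded trajectories of a partially observed Markov decision process (POMDP). They proved their estimator efficient in a locally unrestricted model with unique bridge functions, and left open both the case of non-unique bridge functions and the tangent space of the hidden-state model. We solve these problems for finitely many hidden states. Under rank, separation and overlap conditions, we determine the tangent space and the efficient influence function, and we construct an estimator that attains the bound. The observation space is arbitrary, the target policy may use the entire history, and no smoothness or nuisance-rate condition is needed. For tabular POMDPs the rank condition alone suffices to attain the bound. The bound is $O(H^3)$ in the horizon $H$, and this order is sharp, whereas the variance of the earlier estimator grows exponentially when rewards are noisy and undiscounted. If the kernels are uniformly positive, the bound is within a horizon-free factor of the bound for an analyst who sees the hidden states.
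\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) uses trajectories logged under one policy to estimate the value of another. In observational logs, the actions often respond to circumstances that were never recorded. A partially observed Markov decision process (POMDP) models this by a hidden state that drives the actions, the observations and the rewards. Since more data usually cannot be obtained by experiment, it matters how much precision can be extracted from the logs.

For example, a patient may pass through a few stages of a disease. The physician perceives the stage and treats accordingly, but the chart holds only laboratory measurements. Suppose we want the value of a protocol that reads the whole chart. What is the smallest variance with which this value can be estimated? Can that variance be attained without modeling the measurements?

The main result of \citet[Theorems 2--4]{bk} gives a partial answer. They identify the value through bridge functions of two proxies for the state. Their estimator is asymptotically normal if products of bridge-function errors are $o_p(n^{-1/2})$. It is efficient in a model where the bridge functions are unique and the law of the data is locally unrestricted. However, uniqueness fails as soon as a proxy has more values than the state, as in our example. An unrestricted model also disregards the Markov structure. Moreover, their target policy may not read the action-side proxy. They pose efficiency without uniqueness as an open problem, and they explain why the tangent space of a hidden-state model is unresolved (their Section 7 and Appendix E.1).

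We answer both questions when the number of hidden states is finite. First, we construct an estimator that is asymptotically normal for every history-dependent target policy, with no rate conditions (Theorem~\ref{thm:normal}). Second, we determine the tangent space of the POMDP model itself and prove that this estimator is efficient (Theorem~\ref{thm:eff}). This is our main result. It uses a separation condition and an overlap condition in addition to the usual rank condition. For tabular POMDPs we remove both, using a second estimator (Theorem~\ref{thm:tabular}). Third, we quantify the gain. The true bound is polynomial in the horizon (Theorem~\ref{thm:horizon}), while the earlier bound is typically exponential (Proposition~\ref{prop:dr}). We do not treat continuous hidden states, which the identification and normality theorems of \citet{bk} allow.

\section{Related Work}

One line of work concerns OPE in confounded POMDPs. \citet{tennenholtz} and \citet{nair} identify the value in tabular models. \citet{shi}, \citet{miaoqi} and \citet{hong} estimate bridge functions in general spaces. The efficiency result of \citet{shi} is for independent transition tuples and again assumes unique bridge functions. \citet{kuang} give finite-sample bounds for tabular models, which are exponential in the horizon for fully history-dependent policies. Without confounding, \citet{zhangjiang} obtain polynomial bounds for such policies. These error bounds do not determine the optimal asymptotic variance.

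A second line is proximal causal inference for a single decision \citep{miao}. The efficiency bounds of \citet{cui} and \citet{kmu} assume bijective conditional expectation operators, and \citet{strong} give inference without uniqueness. Closest to our question, \citet{chenxie} remove bijectivity and derive the bound for the model defined by the bridge equation. That model does not include the further restrictions imposed by a finite hidden Markov chain.

Finally, we draw on work about latent variable models. Our two identification formulas adapt known ideas: observable operators \citep{hkz}, and the diagonalization of three-view moments \citep{chang,hu,ahk,kuroki}. The latter was applied to POMDPs by \citet{aziz} and underlies the estimators of \citet{bjr} and \citet{guo}. With nonparametric emissions, \citet{grv} efficiently estimate mixture weights, and \citet{moss} efficiently estimate the transition matrix of a stationary hidden Markov model. Both bin the data, which leaves their finite-dimensional targets unchanged. A policy value depends on the emission laws themselves, so binning would bias it. We use the sets of a growing family only to form control variates. Reaching efficiency through more and more moment restrictions is an idea that goes back to \citet{chamberlain}.

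\section{Problem Setting}

We use the model of \citet{bk} with state space $[K]=\{1,\dots,K\}$. The action space $\mathcal A$ is finite, observations lie in a standard Borel space, and rewards lie in a Borel subset of $[-1,1]$. A prior observation and the first state are drawn as $(O_0,S_1)\sim\nu$. Then, for $t=1,\dots,H$,
\[
O_t\sim F_t(\cdot\mid S_t),\qquad A_t\sim\pi_t(\cdot\mid S_t),\qquad R_t\sim G_t(\cdot\mid S_t,A_t),\qquad S_{t+1}\sim T_t(\cdot\mid S_t,A_t),
\]
with no transition at $t=H$. Each draw is independent of all earlier ones given the variables shown. All kernels in $\theta=(\nu,F,\pi,G,T)$ are unknown, including the logging policy $\pi$.

Let $P_\theta$ be the law of the observed trajectory $\tau=\tau_H$, where $\tau_t=(O_0,(O_j,A_j,R_j)_{j\le t})$. We see $n$ independent trajectories from the true law $P=P_\theta$, with empirical law $P_n$. We write $Qf=\int f\,dQ$, and $\|\cdot\|$ denotes the $L_2(P)$ norm of a function.

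The target policy is any known collection of probabilities $\pi_e^{(t)}(a\mid O_t,\tau_{t-1})$. Given $\gamma\in(0,1]$, its value is
\[
v(\theta)=\E_e[\bar R],\qquad \bar R=\sum_{t=1}^H\gamma^{t-1}R_t,
\]
where $\E_e$ refers to the process with actions drawn from $\pi_e$. Both $P_\theta$ and $v(\theta)$ are affine in each kernel separately, and we use the same formulas when the kernels are finite signed measures.

\section{Identification Theory}

Let $Z_1=O_0$, let $Z_t=(O_{t-1},A_{t-1})$ for $t\ge2$, and let $X_t=(A_t,R_t,O_{t+1})$, with $O_{H+1}$ empty. The three views $Z_t$, $O_t$ and $X_t$ are independent given $S_t$. We use them first to identify the value and then to identify the whole model.

\subsection{Identification by Observable Operators and Its Limitations}

\begin{assumption}[Rank]\label{asm:rank}
For all $t,s,a$, we have $\Pr(S_t=s)>0$ and $\pi_t(a\mid s)>0$. For each $t$, the $K$ conditional laws of $O_t$ given $S_t$ are linearly independent, and so are those of $Z_t$ given $S_t$.
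\end{assumption}

For $t\ge2$, given the other conditions, the last one says that the vectors $T_{t-1}(\cdot\mid s,a)$ span $\mathbb R^K$. It is therefore implied by the full-rank condition on transitions in \citet[Section 4.4]{bk}.

We summarize the first two views by features $w_t=w_t(O_t)$ and $z_t=z_t(Z_t)$ in $[-1,1]^K$, where the first coordinate of $w_t$ is $1$. Let $\W_t$ and $\Z_t$ be the matrices whose $s$th columns are $\E[w_t\mid S_t=s]$ and $\E[z_t\ind{S_t=s}]$. For any bounded vector function $\phi$ of $(O_t,X_t)$, conditional independence gives
\begin{equation}\label{eq:key}
P[\phi z_t^\top]=\Phi\,\Z_t^\top,\qquad\text{where column $s$ of $\Phi$ is }\E[\phi\mid S_t=s].
\end{equation}
In particular, $M_{t,a}(Q)=Q[w_t\ind{A_t=a}z_t^\top]$ satisfies
\begin{equation}\label{eq:M}
M_{t,a}(P)=\W_t\diag(\pi_t(a\mid\cdot))\,\Z_t^\top.
\end{equation}
Call the features \emph{adequate} if all the matrices \eqref{eq:M} are invertible. Adequate features exist if and only if Assumption~\ref{asm:rank} holds. For a law $Q$ on trajectories, put $w_{H+1}=1$ and define
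\begin{gather*}
\Gamma_0(B)=Q[w_1\ind{O_0\in B}],\qquad
\Gamma_t(B,a)=Q\big[w_{t+1}\ind{(O_t,R_t)\in B,\,A_t=a}z_t^\top\big]M_{t,a}(Q)^{-1},\\
V(Q)=\sum_{a_1,\dots,a_H}\int\bar R\,\prod_{t=1}^H\pi_e^{(t)}(a_t\mid o_t,\tau_{t-1})\;\Gamma_H(d(o_H,r_H),a_H)\cdots\Gamma_1(d(o_1,r_1),a_1)\,\Gamma_0(do_0).
\end{gather*}

\begin{proposition}\label{prop:oom}
If the features are adequate for $P_\theta$, then $v(\theta)=V(P_\theta)$.
\end{proposition}

This is a variant of the formulas of \citet{tennenholtz} and \citet[Theorem 1]{bk}. It shows that the value is a function $v(P)$ on the model
\[
\M=\{P_\theta:\theta\text{ has $K$ states and satisfies Assumption~\ref{asm:rank}}\}.
\]
However, $V$ uses only $K$ features of each proxy and only part of the conditional independence structure. For efficiency we need a way to express all the restrictions that the model places on the data.

\subsection{Identification by State Bridge Functions}

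\begin{assumption}[Separation]\label{asm:sep}
For each $t$, the $K$ conditional laws of $X_t$ given $S_t$ are pairwise distinct.
\end{assumption}

Given Assumption~\ref{asm:rank}, this fails only if two states agree at some time in their logging probabilities, their reward laws and, when $t<H$, their transition laws. Add a scalar feature $y_t=y_t(X_t)\in[-1,1]$, and let $\lambda_t(s)=\E[y_t\mid S_t=s]$. Call adequate features \emph{valid} if $\lambda_t(1),\dots,\lambda_t(K)$ are distinct for each $t$. Valid features exist under Assumptions~\ref{asm:rank} and~\ref{asm:sep}. We label the states so that each $\lambda_t$ is increasing.

Let $M_t(Q)=\sum_aM_{t,a}(Q)$ and $N_t(Q)=Q[y_tw_tz_t^\top]$. Let the columns of $\W_t(Q)$ be the eigenvectors of $N_t(Q)M_t(Q)^{-1}$, ordered by increasing eigenvalue and scaled to have first coordinate $1$. Define the \emph{state bridge functions}
\[
h_t=\W_t(Q)^{-1}w_t,\qquad q_t=\W_t(Q)^\top M_t(Q)^{-\top}z_t.
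\]
Finally, let $\Theta(Q)$ consist of the signed kernels
\begin{gather*}
\nu(B\times\{s\})=Q[h_{1,s}\ind{O_0\in B}],\qquad
F_t(B\mid s)=Q[q_{t,s}\ind{O_t\in B}],\qquad
\pi_t(a\mid s)=Q[q_{t,s}\ind{A_t=a}],\\
G_t(B\mid s,a)=\frac{Q[q_{t,s}\ind{A_t=a,R_t\in B}]}{Q[q_{t,s}\ind{A_t=a}]},\qquad
T_t(s'\mid s,a)=\frac{Q[q_{t,s}\ind{A_t=a}h_{t+1,s'}]}{Q[q_{t,s}\ind{A_t=a}]}.
\end{gather*}
We call the measures $\nu$, $F_t(\cdot\mid s)$, $\pi_t(\cdot\mid s)$, $G_t(\cdot\mid s,a)$ and $T_t(\cdot\mid s,a)$ the \emph{rows}, and index them by $\rho$.

\begin{proposition}\label{prop:spectral}
If the features are valid for $P_\theta$, then $\Theta(P_\theta)=\theta$. Moreover, if the matrices $M_{t,a}(Q)$ and $N_t(Q)$ are close enough to those of $P_\theta$, then $\Theta(Q)$ is defined and each of its rows has total mass one.
\end{proposition}

Adequacy and validity are open conditions on finitely many moments. Hence $Q=P_{\Theta(Q)}$ for every $Q\in\M$ near $P$. We will see that, under overlap, this identity contains every first-order restriction of the model.

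\section{Policy Value Estimators}\label{sec:est}

Fix valid features; Section~\ref{sec:features} shows how to find them from the data. Let $B_1,B_2,\dots$ list a countable algebra that generates the Borel sets of trajectories, with repetitions allowed. Define
\[
U_0(Q)=V(Q),\qquad U_k(Q)=Q(B_k)-P_{\Theta(Q)}(B_k)\quad(k\ge1).
\]
For $k\ge1$, $U_k(P_n)$ is a goodness-of-fit residual that estimates zero. We use these residuals as control variates. Let $n_0=\lfloor\sqrt n\rfloor$, and let $J=J_n\to\infty$ with $J=o(n^{1/20})$, for example $J=\lceil\log n\rceil$.
\begin{enumerate}
\item Form $n_0$ disjoint batches of $n_0$ trajectories, and evaluate $(U_0,\dots,U_J)$ at the empirical law of each batch. Let $\hat\Sigma$ be $n_0$ times the empirical covariance matrix of these vectors.
\item Let $\hat\beta$ minimize $\beta^\top\hat\Sigma\beta$ over $\mathcal B_J=\{\beta\in\mathbb R^{J+1}:\beta_0=1,\ \sum_{k\ge1}|\beta_k|\le J\}$.
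\item Return $\hat v_n=\sum_{k=0}^J\hat\beta_kU_k(P_n)$ and $\hat\sigma_n^2=\hat\beta^\top\hat\Sigma\hat\beta$.
\end{enumerate}
If any of these quantities is undefined, return zero.

\subsection{Consistency and Asymptotic Normality}

Each $U_k$ has a bounded, mean-zero influence function $\psi_k$ at $P$, given in Appendix~\ref{apx:lin}. Let $\mathcal N$ be the closed linear span of $\psi_1,\psi_2,\dots$ in $L_2(P)$. Let $\psi_*$ be $\psi_0$ minus its projection on $\mathcal N$.

\begin{theorem}\label{thm:normal}
Under Assumptions~\ref{asm:rank} and~\ref{asm:sep}, for every target policy,
\[
\sqrt n\,(\hat v_n-v(P))=\sqrt n\,P_n\psi_*+o_p(1),\qquad \hat\sigma_n^2=\|\psi_*\|^2+o_p(1).
\]
\end{theorem}

No rate condition appears because nothing is smoothed. The rows of $\Theta(P_n)$ are weighted empirical measures. They need not converge in total variation, but they enter multilinearly. The higher-order errors therefore reduce to degenerate V-statistics and are of order $1/n$.

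\subsection{Semiparametric Efficiency}

We follow \citet[Chapter 25]{vdv}. A \emph{path} with \emph{score} $g$ is a family $P_\epsilon\in\M$ such that
\[
\int\Big(\sqrt{dP_\epsilon}-\sqrt{dP}-\tfrac\epsilon2g\sqrt{dP}\Big)^2=o(\epsilon^2)\qquad\text{as }\epsilon\downarrow0.
\]
Nothing is assumed about how the hidden kernels vary along a path. The \emph{tangent space} $\mathcal T$ is the closed linear span of all scores. It lies in $L_2^0(P)$, the space of square-integrable functions with mean zero. A \emph{gradient} is a $\psi\in L_2^0(P)$ with $v(P_\epsilon)=v(P)+\epsilon P[\psi g]+o(\epsilon)$ on every path. The function $\psi_0$ is a gradient under Assumption~\ref{asm:rank} alone (Appendix~\ref{apx:lin}). All gradients have the same projection $\psi_\eff$ on $\mathcal T$, and the efficiency bound is $\sigma_\eff^2=\|\psi_\eff\|^2$.

An estimator $\tilde v_n$ is \emph{regular} if $\sqrt n(\tilde v_n-v(P_{1/\sqrt n}))$ has the same limit law under sampling from $P_{1/\sqrt n}$ for every path. The variance of that law is at least $\sigma_\eff^2$. An estimator is \emph{efficient} if $\tilde v_n=v(P)+P_n\psi_\eff+o_p(n^{-1/2})$, in which case it is regular and attains the bound. If some convex cone of scores has closed span $\mathcal T$, then $\sigma_\eff^2$ is also a lower bound on the local asymptotic minimax squared error of all estimators \citep[Theorems 25.20 and 25.21, Lemma 25.23]{vdv}.

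Let $\Lambda$ be the product of the marginal laws under $P$ of $O_0,O_1,(A_1,R_1),\dots,O_H,(A_H,R_H)$.

\begin{assumption}[Overlap]\label{asm:overlap}
$P\ge c\Lambda$ for some $c>0$, which may depend on $H$.
\end{assumption}

A condition of this type was used by \citet{brw}. It holds for arbitrary transitions if the emission laws have bounded likelihood ratios across states, and the reward laws for each action do too. If the transition probabilities and $\Pr(S_1=s\mid O_0)$ are bounded away from zero, only one of these two families needs bounded ratios. In that case, with Bernoulli rewards whose means lie in $(0,1)$, overlap places no restriction on the emission laws.

Give each row a reference law $\Lambda_\rho$. For $F_t(\cdot\mid s)$ it is the law of $O_t$, and for $G_t(\cdot\mid s,a)$ it is the law of $R_t$ given $A_t=a$. For rows of $\pi$ and $T$ it is uniform, and for $\nu$ it is the law of $O_0$ times the uniform law on $[K]$. Let $\mathcal D$ be the Hilbert space of families $\delta=(\delta_\rho)$ of signed measures $\delta_\rho\ll\Lambda_\rho$ of mass zero, with
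\[
\|\delta\|_{\mathcal D}^2=\sum_\rho\int(d\delta_\rho/d\Lambda_\rho)^2\,d\Lambda_\rho<\infty.
\]
Let $\dot P\delta$ be the derivative of $P_{\theta+\epsilon\delta}$ at $\epsilon=0$, and let $\nabla v\in\mathcal D$ represent the corresponding derivative of $v$.

We say that the features have \emph{margin} $\alpha>0$ if $|\det M_{t,a}(P)|\ge\alpha$ for all $t,a$. Whenever $\Theta$ or Assumption~\ref{asm:sep} is used, we also require $|\lambda_t(s)-\lambda_t(s')|\ge\alpha$ for $s\ne s'$. \emph{Throughout, $C$ denotes a constant that depends only on $K$, $|\mathcal A|$ and $\alpha$.} It may change between occurrences.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{asm:rank}--\ref{asm:overlap} hold.
\begin{enumerate}
\item[(a)] The score operator $\Sc\delta=d(\dot P\delta)/dP$ is bounded from $\mathcal D$ to $L_2^0(P)$, and $\|\delta\|_{\mathcal D}\le C\|\Sc\delta\|$.
\item[(b)] The tangent space is $\mathcal T=\Sc\mathcal D=\{g\in L_2^0(P):g\perp\mathcal N\}$. It is the closed span of a convex cone of scores.
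\item[(c)] For every target policy, $\psi_\eff=\Sc(\Sc^*\Sc)^{-1}\nabla v=\psi_*$. Hence $\hat v_n$ is efficient in $\M$, and $\hat\sigma_n^2$ is consistent for $\sigma_\eff^2$.
\end{enumerate}
\end{theorem}

Part (b) gives a necessary and sufficient description of the tangent space, which is what \citet[Appendix E.1]{bk} found missing for hidden-state models. No bridge function is assumed unique, and the limit in (c) does not depend on the features.

Without separation or overlap, $P$ may be a singular point of the model. In the tabular case the bound can still be attained.

\begin{theorem}\label{thm:tabular}
Suppose that the observation and reward spaces are finite. For every target policy there is a single estimator that is efficient at every $P\in\M$.
\end{theorem}

This estimator takes one correction step from a point of a suitably chosen stratum of $\M$. We do not claim that it is practical to compute.

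Both theorems hold the number of states fixed, and some such restriction is necessary. Take $H=1$ and $S_1$ uniform on $\{\pm1\}$, with two actions and $\pi_1(1\mid s)=1/2+s/4$. Given $S_1$ and $A_1$, let $O_0,O_1,R_1\in\{\pm1\}$ be independent with means $\epsilon S_1$, $\epsilon S_1$ and $S_1/2$. For $\epsilon>0$, Assumption~\ref{asm:rank} holds with $K=2$, and always choosing action $1$ has value $0$. At $\epsilon=0$, the observed law is that of a one-state POMDP, in which this policy has value $\E[R_1\mid A_1=1]=1/4$. The value jumps along a smooth path. By contiguity, no regular estimator exists at this point of the union of the two models, although bridge functions exist all along the path.

\subsection{Dependence on the Horizon}

Let $\sigma_\full^2$ be the efficiency bound when $S_1,\dots,S_H$ are recorded together with $\tau$.

\begin{theorem}\label{thm:horizon}
The following hold for every horizon and every target policy.
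\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:rank} with margin $\alpha$, we have $\sigma_\eff^2\le\|\psi_0\|^2\le CH^3$. Moreover, for $n\ge CH^3$ and $\eta\in(0,1)$,
\[
|V(P_n)-v(P)|\le C\sqrt{H^3/(n\eta)}\quad\text{with probability at least }1-\eta-CHe^{-n/C}.
\]
\item[(b)] Let Assumptions~\ref{asm:rank} and~\ref{asm:sep} hold with margin $\alpha$, and suppose that $\theta_\rho\ge\alpha\Lambda_\rho$ for every row. Then
\[
\sigma_\full^2\le\sigma_\eff^2\le C\sigma_\full^2
\qquad\text{and}\qquad
\sigma_\eff^2\le C\Var_e(\bar R)\le CH^2.
\]
\end{enumerate}
\end{theorem}

The conditions of (b) imply Assumption~\ref{asm:overlap}, so $\hat v_n$ achieves these bounds. A confounded trajectory is then asymptotically worth at least a fixed fraction of an on-policy Monte Carlo trajectory, whatever the horizon and the memory of the policy. The proof uses no mixing argument. The formula for a row at time $t$ remains correct when the law of $S_{t-1}$ is changed, and this forces influence functions at distant times to be exactly uncorrelated.

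For comparison, let $\sigma_\DR^2$ be the variance of the score $\psi_\DR$ of \citet{bk}. It is both the asymptotic variance of their estimator and their efficiency bound.

\begin{proposition}\label{prop:dr}
Assume the conditions of \citet[Theorem 2]{bk}, with proxies that are functions of $(\tau_{H-1},O_H)$, as in all of their reductions. If $\pi_t(a\mid s)\le\bar\pi$ for all $t,s,a$ and $\Var(R_H\mid S_H,A_H)\ge\varsigma^2$, then for every choice of bridge functions
\[
\sigma_\DR^2\ge\varsigma^2\gamma^{2H-2}\,\bar\pi^{-H}.
\]
\end{proposition}

For $\gamma=1$, $\varsigma>0$ and $\bar\pi<1$, the growth is thus exponential, and not quadratic as suggested informally in their Section 5.1.

\subsection{Feature Selection}\label{sec:features}

Fix countable generating algebras for the three views. List all feature systems $(w_t,z_t,y_t)_{t\le H}$ whose coordinates are rational-valued simple functions on these algebras. Finitely many measures that are linearly independent, or pairwise distinct, remain so on some finite subalgebra. Hence the list contains a valid system under Assumptions~\ref{asm:rank} and~\ref{asm:sep}.

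For each system, let $D(Q)$ be the product of all the $\det M_{t,a}(Q)$ and all the discriminants of $\lambda\mapsto\det(N_t(Q)-\lambda M_t(Q))$. The system is valid exactly when $D(P)\ne0$, and $D(P_n)=D(P)+O_p(n^{-1/2})$. Among the first $n$ systems, select the first with $|D(P_n)|>n^{-1/4}$. Only finitely many systems precede the first valid one, so it is selected with probability tending to one. Theorems~\ref{thm:normal} and~\ref{thm:eff} therefore hold with the selected features.

The analyst need not know $K$ either. Let $I_1,I_2,\dots$ list the algebra for observations. The matrix $(P(O_0\in I_i,O_1\in I_j))_{i,j\le J}$ has rank $K$ for large $J$, and its $K$th singular value is nondecreasing in $J$. Its empirical version has error $O_p(J/\sqrt n)$ in operator norm. So the number of empirical singular values above $n^{-1/4}$ equals $K$ with probability tending to one.

\section{Example: A Toy Scenario}

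Let the states be $\pm1$, with $S_1$ uniform. Action $0$ keeps the state, and action $1$ redraws it uniformly. Each of $O_t$ and $R_t$ is a copy of $S_t$ whose sign is flipped independently with probability $2/5$, and $O_0$ is such a copy of $S_1$. The logging policy is uniform, the target policy always chooses action $0$, and $\gamma=1$.

Assumptions~\ref{asm:rank}--\ref{asm:overlap} hold. The features $w_t=(1,O_t)$, $z_t=(1,O_{t-1})$ and $y_t=R_t$ have margin $1/200$ for every $H$. The bridge functions of \citet{bk} for the proxies $(O_{t-1},O_t)$ are unique, so this is also a setting of their efficiency theorem.

\begin{proposition}\label{prop:toy}
There are absolute constants $c_1,c_2>0$ such that, in this example, for all $H\ge2$,
\[
\sigma_\full^2\le4H^2,\qquad c_1H^3\le\sigma_\eff^2\le c_2H^3,\qquad \sigma_\DR^2\ge\tfrac{24}{25}\,2^H.
\]
\end{proposition}

So the gain is exponential even with unique bridge functions. The example also shows that the order $H^3$ in Theorem~\ref{thm:horizon}(a) is sharp, and that the lower bound on the rows in Theorem~\ref{thm:horizon}(b) cannot be dropped.

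\section{Conclusion}

We determined the efficiency bound for OPE in confounded POMDPs with finitely many hidden states. We attained it for arbitrary target policies, without unique bridge functions or nuisance rates. Using the hidden Markov structure reduces the variance from exponential to polynomial in the horizon.

Three questions remain. The first is efficiency with continuous hidden states. The second is whether separation and overlap can be removed for general observation spaces, as they can for finite ones. The third is computation: $V(P_n)$ is a forward recursion for policies with finitely many memory states, but for a general policy it is a sum with exponentially many terms in $H$.

\appendix

\section{Proofs of the Identification Results}\label{apx:ident}

\begin{proof}[Proof of Proposition~\ref{prop:oom}]
Let $\mathsf K_t(B,a)$ be the matrix with $(s',s)$ entry
\[
\big(F_t(\cdot\mid s)\otimes G_t(\cdot\mid s,a)\big)(B)\;T_t(s'\mid s,a).
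\]
At $t=H$ we use a single dummy next state, with $T_H=1$ and $\W_{H+1}=1$. For $\phi=w_{t+1}\ind{(O_t,R_t)\in B,A_t=a}$, the matrix $\Phi$ in \eqref{eq:key} is $\W_{t+1}\mathsf K_t(B,a)\diag(\pi_t(a\mid\cdot))$. By \eqref{eq:M}, at $Q=P_\theta$ we get
\[
\Gamma_t(B,a)=\W_{t+1}\mathsf K_t(B,a)\W_t^{-1}.
\]
Also $\Gamma_0(B)=\W_1\,(\nu(B\times\{s\}))_{s\in[K]}$. The matrices $\W_t$ cancel in $\Gamma_H\cdots\Gamma_0$. What remains, multiplied by the target policy's probabilities, is the law of $\tau$ under $\pi_e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
By \eqref{eq:key}, $M_t(P_\theta)=\W_t\Z_t^\top$ and $N_t(P_\theta)=\W_t\diag(\lambda_t)\Z_t^\top$. So $N_tM_t^{-1}=\W_t\diag(\lambda_t)\W_t^{-1}$. The eigenvalues are simple and the first row of $\W_t$ consists of ones, so $\W_t(P_\theta)=\W_t$. It follows that $\E[h_{t,s}\mid S_t]=\ind{S_t=s}$ and $q_t=\Z_t^{-1}z_t$. Then \eqref{eq:key} gives $P_\theta[q_{t,s}\phi]=\E[\phi\mid S_t=s]$. These two identities show that each formula defining $\Theta$ returns the true row.

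Simple real eigenvalues and their normalized eigenvectors are locally analytic functions of a real matrix, so $\Theta(Q)$ is defined nearby. Let $e_1$ be the first unit vector and $\mathbf 1$ the vector of ones. Since $e_1^\top\W_t(Q)=\mathbf 1^\top$, we have $\mathbf 1^\top h_t=e_1^\top w_t=1$. Since $Qz_t=M_t(Q)^\top e_1$, we have $Qq_t=\W_t(Q)^\top e_1=\mathbf 1$. Hence every row has mass one.
\end{proof}

\section{Linearization}\label{apx:lin}

The entries of $\W_t$ are bounded by $1$, and those in column $s$ of $\Z_t$ by $\Pr(S_t=s)$. By \eqref{eq:M} and the margin condition, the entries of $\W_t^{-1}$ and the numbers $1/\pi_t(a\mid s)$ and $1/\Pr(S_t=s)$ are therefore bounded by $C$.

We treat two systems of rows together. The first consists of the rows of $\Theta(Q)$. The second needs only Assumption~\ref{asm:rank}. With the $\W_t$ frozen at their true values, it consists of the signed measures
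\[
B\times\{s\}\mapsto[\W_1^{-1}\Gamma_0(B)]_s
\qquad\text{and, for each }(t,s,a),\qquad
B\times\{s'\}\mapsto[\W_{t+1}^{-1}\Gamma_t(B,a)\W_t]_{s's}.
\]
Here the initial row forms one kernel, and the other rows form one kernel for each $t$. Because the $\W_t$ cancel, $V(Q)$ is multilinear in these kernels. In both systems we assign the initial row to time $1$.

Each time has at most $C$ rows. By inspection, a row at time $t$ is a sum of at most $C$ terms,
\begin{equation}\label{eq:row}
\vartheta_\rho(Q)(B)=\sum_lc_l(Qm_t)\;Q[\phi_l\ind{\xi_l\in B}].
\end{equation}
The vector $m_t$ collects the integrands of $M_{j,a}$ and $N_j$ for $j\in\{t,t+1\}$, $j\le H$; the second system uses only the $M_{t,a}$. Each $\phi_l$ is a product of feature coordinates and possibly an action indicator. Each $\xi_l$ is made of observed variables and constant state labels. Thus $m_t$, $\phi_l$ and $\xi_l$ depend only on data from times $t-1,\dots,t+2$, and $m_t$ and $\phi_l$ have entries in $[-1,1]$.

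The functions $c_l$ and their first two derivatives are bounded by $C$ within distance $1/C$ of $Pm_t$. Indeed, the tuples $(\W_j,\Z_j,\pi_j,\lambda_j)_{j=t,t+1}$ with entries in $[-1,1]$, with our normalizations and with margin $\alpha$ form a compact set. The $c_l$ are analytic near the corresponding moments.

For a signed measure $\mu$ of mass zero, define
\[
(L_\rho\mu)(B)=\sum_l\Big(c_l\,\mu[\phi_l\ind{\xi_l\in B}]+(\nabla c_l^\top\mu m_t)\,P[\phi_l\ind{\xi_l\in B}]\Big),
\]
with $c_l$ and $\nabla c_l$ evaluated at $Pm_t$. Write $\Delta_\rho=\vartheta_\rho(Q)-\vartheta_\rho(P)$. By Taylor's theorem, for $Q$ near $P$,
\begin{equation}\label{eq:taylor}
\|\Delta_\rho-L_\rho(Q-P)\|_\TV\le C\|Q-P\|_\TV^2.
\end{equation}
For bounded $u$, let $L_\rho^*u$ be the function $\sum_l\big(c_l\phi_lu(\xi_l)+P[\phi_lu(\xi_l)]\nabla c_l^\top m_t\big)$ minus its mean under $P$. Then
\begin{equation}\label{eq:adjoint}
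\int u\,d(L_\rho\mu)=\int L_\rho^*u\,d\mu,\qquad\|L_\rho^*u\|_\infty\le C\|u\|_\infty.
\end{equation}
For a row of $\Theta$, we also have $P[\phi_l^2u(\xi_l)^2]\le C\Lambda_\rho u^2$. Its mass is constant, so $L_\rho^*1=0$. Consequently,
\begin{equation}\label{eq:l2}
\|L_\rho^*u\|^2\le C\Var_{\Lambda_\rho}(u)\qquad\text{for rows of }\Theta.
\end{equation}

The next lemma is the source of all our horizon-free constants.

\begin{lemma}\label{lem:orth}
In either system, $\|\sum_\rho L_\rho^*u_\rho\|^2\le C\sum_\rho\|L_\rho^*u_\rho\|^2$ for all bounded functions $u_\rho$.
\end{lemma}

\begin{proof}
Let $\rho$ be a row at time $t\ge2$, and let $f(S_{t-1})$ have mean zero. Multiply the joint law of states and data by $1+\epsilon f(S_{t-1})$. The law of $\tau$ becomes $P+\epsilon\mu$, where $\mu(B)=\E[f(S_{t-1})\ind{\tau\in B}]$. From time $t-1$ onward the process has the same kernels as before, and only the law of $S_{t-1}$ has changed. So for $j\ge t$, $\W_j$ and $\lambda_j$ are unchanged, and \eqref{eq:key} holds with a matrix $\Z_j$ that remains invertible for small $\epsilon$.

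The calculations of Appendix~\ref{apx:ident} now give $\vartheta_\rho(P+\epsilon\mu)=\vartheta_\rho(P)$, so $L_\rho\mu=0$. By \eqref{eq:adjoint}, $\E[f(S_{t-1})L_\rho^*u_\rho]=0$. Since $f$ was arbitrary and $L_\rho^*u_\rho$ has mean zero,
\[
\E[L_\rho^*u_\rho\mid S_{t-1}]=0.
\]
If $\rho'$ is a row at a time $t'\le t-4$, then $L_{\rho'}^*u_{\rho'}$ depends only on data up to time $t-2$. It is therefore independent of $L_\rho^*u_\rho$ given $S_{t-1}$, and the two are orthogonal. Each summand is thus orthogonal to all but at most $C$ others, which gives the claim.
\end{proof}

Now let $U(Q)$ be one of $V(Q)$, $v(\Theta(Q))$ or $P_{\Theta(Q)}(B)$, and let $b$ be $H$, $H$ or $1$, respectively. Since $U$ is affine in each of at most $4H$ kernels, it has the exact expansion
\begin{equation}\label{eq:expand}
U(Q)-U(P)=\sum_{k=1}^{4H}\ \sum_{\{\rho_1,\dots,\rho_k\}}\int u_{\rho_1\dots\rho_k}\,d\Delta_{\rho_1}\cdots d\Delta_{\rho_k}.
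\end{equation}
The inner sum is over sets of rows from distinct kernels, so it has at most $(CH)^k/k!$ terms. To obtain $u_{\rho_1\dots\rho_k}(x_1,\dots,x_k)$, start from the true kernels, replace row $\rho_j$ by the point mass at $x_j$, and replace the other rows of its kernel by zero. Then evaluate the functional. This integrates $\bar R$ or $\mathbf 1_B$ against a sub-probability measure, so $|u_{\rho_1\dots\rho_k}|\le b$. For $v(\Theta(Q))$, terms containing a row of $\pi$ are zero. Define
\[
\psi_U=\sum_\rho L_\rho^*u_\rho.
\]

\begin{lemma}\label{lem:expand}
(a) $U(Q)-U(P)=Q\psi_U+O(\|Q-P\|_\TV^2)$ as $Q\to P$ in total variation.

(b) There is an event $\mathcal E_n$, not depending on $B$ or $\pi_e$, of probability at least $1-CHe^{-n/C}$, on which $U(P_n)$ is defined. For $n\ge CH^2$,
\[
\E\big[\mathbf 1_{\mathcal E_n}(U(P_n)-U(P)-P_n\psi_U)^2\big]^{1/2}\le CbH^2/n.
\]
\end{lemma}

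\begin{proof}
Part (a) follows from \eqref{eq:taylor}, \eqref{eq:adjoint} and \eqref{eq:expand}.

For (b), let $\mathcal E_n$ be the event that every $P_nm_t$ lies in the ball on which the $c_l$ are controlled. Hoeffding's inequality bounds its probability. It also shows that $\hat c_l=c_l(P_nm_t)$ satisfies $\|\mathbf 1_{\mathcal E_n}(\hat c_l-c_l)\|_{L_p}\le C\sqrt{p/n}$ for $p\ge2$. By \eqref{eq:row},
\[
\Delta_\rho=\sum_l\hat c_l\zeta_l+\sum_l(\hat c_l-c_l)\mu_l,
\]
where $\mu_l(B)=P[\phi_l\ind{\xi_l\in B}]$ and $\zeta_l(B)=(P_n-P)[\phi_l\ind{\xi_l\in B}]$.

Substitute this into a term of order $k$ in \eqref{eq:expand}, which gives at most $C^k$ products. A product with $i$ factors of type $\zeta$ consists of $i$ bounded coefficients, $k-i$ coefficient errors, and a statistic
\[
n^{-i}\sum_{j_1,\dots,j_i=1}^n\kappa(\tau^{(j_1)},\dots,\tau^{(j_i)}).
\]
Here $\tau^{(j)}$ is the $j$th trajectory, and $\kappa$ is nonrandom, bounded by $2^ib$, and of mean zero in each argument. In the fourth moment of this statistic, a tuple of $4i$ indices contributes nothing if some index occurs exactly once. The other tuples use at most $2i$ distinct indices. For $i\ge1$ their number is at most $\binom n{2i}(2i)^{4i}\le(2ein)^{2i}$. The statistic therefore has $L_4$ norm at most $b(Ck/n)^{i/2}$, and this also holds for $i=0$.

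By H\"older's inequality, each term of order $k$ has $L_2$ norm at most $b(Ck/n)^{k/2}$ on $\mathcal E_n$. Since $k^{k/2}\le k!$, the terms with $k\ge2$ contribute at most
\[
b\sum_{k\ge2}(CH/\sqrt n)^k\le CbH^2/n.
\]
Finally, for each of the at most $CH$ terms with $k=1$,
\[
\int u_\rho\,d\Delta_\rho-P_nL_\rho^*u_\rho
=\sum_l(\hat c_l-c_l)\,\zeta_lu_\rho+\sum_l\big(\hat c_l-c_l-\nabla c_l^\top(P_n-P)m_t\big)\,\mu_lu_\rho.
\]
This has $L_2$ norm at most $Cb/n$ on $\mathcal E_n$.
\end{proof}

The influence functions of Section~\ref{sec:est} are $\psi_0=\psi_V$ and, for $k\ge1$,
\[
\psi_k=\mathbf 1_{B_k}-P(B_k)-\psi_U\qquad\text{with }U(Q)=P_{\Theta(Q)}(B_k).
\]
On a path with score $g$, the Cauchy--Schwarz inequality gives $\|P_\epsilon-P-\epsilon gP\|_\TV=o(\epsilon)$. Near $P$ in $\M$, we have $V=v\circ\Theta=v$ and $U_k=0$ for $k\ge1$. Lemma~\ref{lem:expand}(a) therefore yields
\begin{equation}\label{eq:gradients}
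\psi_0\text{ and }\psi_{v\circ\Theta}\text{ are gradients},\qquad\mathcal T\perp\mathcal N.
\end{equation}
The statement about $\psi_0$ uses only Assumption~\ref{asm:rank}.

\section{Proof of Consistency and Asymptotic Normality}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Here $H$ is fixed. The $\psi_k$ are bounded uniformly in $k$, and Lemma~\ref{lem:expand}(b) applies uniformly to the $U_k$. Write $\psi_\beta=\sum_{k\le J}\beta_k\psi_k$ and $\Sigma_{kl}=P[\psi_k\psi_l]$.

Let $\beta^\circ$ minimize $\|\psi_\beta\|^2$ over $\mathcal B_J$. The sets $\{\psi_\beta:\beta\in\mathcal B_J\}$ increase with $J$, and their union is dense in $\psi_0+\mathcal N$. Hence
\begin{equation}\label{eq:approx}
\|\psi_{\beta^\circ}-\psi_*\|^2=\|\psi_{\beta^\circ}\|^2-\|\psi_*\|^2\to0.
\end{equation}

Next, let $Q_i$ be the empirical law of batch $i$. The event of Lemma~\ref{lem:expand}(b) holds for all batches with probability tending to one. On this event,
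\[
\sqrt{n_0}\,(U_k(Q_i)-U_k(P))=\sqrt{n_0}\,Q_i\psi_k+r_{ik},
\]
where $r_{ik}$ has $L_2$ norm $O(n_0^{-1/2})$. The leading terms are independent across batches, with mean zero, covariance $\Sigma$ and uniformly bounded fourth moments. So $\hat\Sigma_{kl}-\Sigma_{kl}$ has $L_1$ norm $O(n_0^{-1/2})$ on this event, uniformly in $k$ and $l$. It follows that
\begin{equation}\label{eq:quad}
\sup_{\beta\in\mathcal B_J}|\beta^\top(\hat\Sigma-\Sigma)\beta|\le J^2\sum_{k,l\le J}|\hat\Sigma_{kl}-\Sigma_{kl}|=O_p(J^4n^{-1/4}).
\end{equation}
By convexity of $\mathcal B_J$ and the definitions of $\beta^\circ$ and $\hat\beta$,
\[
\|\psi_{\hat\beta}-\psi_{\beta^\circ}\|^2\le\|\psi_{\hat\beta}\|^2-\|\psi_{\beta^\circ}\|^2=O_p(J^4n^{-1/4}).
\]
Let $(f_j)$ be an orthonormal basis of the span of $\psi_1,\dots,\psi_J$. Then $\E\sum_j(\sqrt nP_nf_j)^2\le J$, so
\[
\big(\sqrt nP_n(\psi_{\hat\beta}-\psi_{\beta^\circ})\big)^2\le\|\psi_{\hat\beta}-\psi_{\beta^\circ}\|^2\sum_j(\sqrt nP_nf_j)^2=O_p(J^5n^{-1/4})=o_p(1).
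\]
Since $\beta^\circ$ is nonrandom, \eqref{eq:approx} gives $\sqrt nP_n(\psi_{\beta^\circ}-\psi_*)=o_p(1)$. Lemma~\ref{lem:expand}(b) for the full sample gives
\[
|\hat v_n-v(P)-P_n\psi_{\hat\beta}|\le J\sum_{k\le J}|U_k(P_n)-U_k(P)-P_n\psi_k|=O_p(J^2/n).
\]
These three bounds prove the expansion. The claim for $\hat\sigma_n^2$ follows from \eqref{eq:approx} and \eqref{eq:quad}.
\end{proof}

\section{Proofs of the Semiparametric Efficiency Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{Step 1: $\Sc$ is bounded.} Each true row satisfies $\theta_\rho\le C\Lambda_\rho$, and $\Pr(A_t=a)\ge1/C$. The measure $\dot P\delta$ is a finite sum of products of rows, one from each kernel, in which one true row is replaced by $\delta_\rho$. Each product has a density with respect to $\Lambda$. Up to a constant depending on $H$, this density is bounded by $|d\delta_\rho/d\Lambda_\rho|$ evaluated at the relevant coordinate or state label. For a row of $G_t$ with action $a$, it also vanishes unless $A_t=a$. Thus $\delta\mapsto d(\dot P\delta)/d\Lambda$ is bounded from $\mathcal D$ to $L_2(\Lambda)$.

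The same bounds show that $P\ll\Lambda$, and $dP/d\Lambda\ge c$ by Assumption~\ref{asm:overlap}. Hence
\[
\|\Sc\delta\|^2\le c^{-1}\int\big(d(\dot P\delta)/d\Lambda\big)^2d\Lambda.
\]
The mean of $\Sc\delta$ is zero because $P_{\theta+\epsilon\delta}$ has mass one for every $\epsilon$.

\emph{Step 2: $\Sc\mathcal D\subset\mathcal T$.} Call $\delta$ \emph{feasible} if it is a nonnegative multiple of $\theta'-\theta$, where each $\theta'_\rho$ is a probability measure with bounded density relative to $\Lambda_\rho$. Feasible directions form a convex cone. For feasible $\delta$ and small $\epsilon\ge0$, the law $P_{\theta+\epsilon\delta}$ lies in $\M$, because adequacy is an open condition. Its density with respect to $\Lambda$ is a polynomial in $\epsilon$ with bounded coefficients and constant term at least $c$. It is therefore a path with score $\Sc\delta$.

If $\delta\in\mathcal D$ has bounded densities, then for small $\eta>0$,
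\[
\eta\delta_\rho=(\Lambda_\rho+\eta\delta_\rho-\theta_\rho)-(\Lambda_\rho-\theta_\rho)
\]
writes $\eta\delta$ as a difference of feasible directions. So the span of the feasible directions is dense in $\mathcal D$. By Step 1, $\Sc\mathcal D\subset\mathcal T$.

\emph{Step 3: every $g\in L_2^0(P)$ orthogonal to $\mathcal N$ lies in $\Sc\mathcal D$.} For any $g\in L_2^0(P)$, let $Lg=(L_\rho(gP))_\rho$, using the rows of $\Theta$. These measures have mass zero. By \eqref{eq:adjoint}, Lemma~\ref{lem:orth} and \eqref{eq:l2}, all bounded $u_\rho$ satisfy
\[
\Big|\sum_\rho\int u_\rho\,d(Lg)_\rho\Big|=\Big|P\Big[g\sum_\rho L_\rho^*u_\rho\Big]\Big|\le C\|g\|\Big(\sum_\rho\Lambda_\rho u_\rho^2\Big)^{1/2}.
\]
By the Riesz representation theorem,
\begin{equation}\label{eq:Lbound}
Lg\in\mathcal D,\qquad\|Lg\|_{\mathcal D}\le C\|g\|.
\end{equation}
By the definition of $\psi_k$ and \eqref{eq:adjoint}, for $k\ge1$,
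\[
P[g\psi_k]=(gP)(B_k)-(\dot PLg)(B_k).
\]
If $g\perp\mathcal N$, the finite signed measures $gP$ and $\dot PLg$ agree on a generating algebra. They are then equal, which means that $g=\Sc Lg$.

\emph{Step 4: conclusion.} By \eqref{eq:gradients} and Steps 2 and 3,
\[
\mathcal T\subset\{g\in L_2^0(P):g\perp\mathcal N\}\subset\Sc\mathcal D\subset\mathcal T.
\]
This proves (b), with the cone from Step 2.

For feasible $\delta$ and small $\epsilon\ge0$, the features stay valid and the order of the $\lambda_t(s)$ is preserved. So $\Theta(P_{\theta+\epsilon\delta})=\theta+\epsilon\delta$, and differentiating gives $L\Sc\delta=\delta$. This extends to $\mathcal D$ by linearity and continuity. Then \eqref{eq:Lbound} proves (a).

By (b), $\psi_*$ is the projection of the gradient $\psi_0$ on $\mathcal T$, so $\psi_*=\psi_\eff$. Write $\psi_\eff=\Sc\delta^*$. The gradient property gives $\langle\Sc\delta^*,\Sc\delta\rangle=\langle\nabla v,\delta\rangle_{\mathcal D}$ for feasible $\delta$, and hence for all $\delta\in\mathcal D$. By (a), $\Sc^*\Sc$ is invertible, so $\delta^*=(\Sc^*\Sc)^{-1}\nabla v$. Theorem~\ref{thm:normal} completes the proof of (c).
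\end{proof}

The next proof uses semialgebraic geometry, which \citet{drton} applied to testing at singular points. We need three standard facts \citep[Chapters 2 and 9]{bcr}; see also \citet[Chapter 3]{vdd}.
\begin{enumerate}
\item[(i)] A set defined from semialgebraic sets by a first-order formula over $\mathbb R$ is semialgebraic.
\item[(ii)] A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain.
\item[(iii)] A finite semialgebraic partition can be refined into finitely many smooth embedded manifolds, called strata, such that a stratum meeting the closure of another has smaller dimension than that other.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
Let $\Omega$ be the finite set of trajectories. We view laws and functions as vectors in $\mathbb R^\Omega$, and set scores at $P$ equal to zero off the support of $P$. By (i), $\M$ and the map $v$ on $\M$ are semialgebraic.

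A vector $g$ is the score of a path at $P$ along which $v$ has derivative $\dot v$ exactly when the following holds. For every $\eta>0$ and all sufficiently small $\epsilon>0$, some $P'\in\M$ satisfies
\[
\sum_{\tau\in\Omega}\Big(\sqrt{P'(\tau)}-\big(1+\tfrac\epsilon2g(\tau)\big)\sqrt{P(\tau)}\Big)^2\le\eta\epsilon^2,\qquad|v(P')-v(P)-\epsilon\dot v|\le\eta\epsilon.
\]
This is a first-order condition on $(P,g,\dot v)$. By \eqref{eq:gradients}, the efficient influence function $\psi_P$ exists at every $P\in\M$. It is the unique linear combination of $|\Omega|$ scores such that $P[\psi_Pg]=\dot v$ for all such pairs $(g,\dot v)$. By (i), $P\mapsto\psi_P$ is semialgebraic. By (ii) and (iii), we can stratify $\M$ so that on each stratum this map is continuous and the support of $P$ is constant.

Among the strata within Euclidean distance $n^{-1/4}$ of $P_n$, choose one of least dimension. Choose $\tilde P$ in it whose distance to $P_n$ is within $1/n$ of the infimum. Define
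\[
\tilde v_n=v(\tilde P)+P_n\psi_{\tilde P},
\]
and set $\tilde v_n=0$ if no stratum qualifies.

Let $\mathcal Y$ be the stratum containing the true law $P$. It qualifies with probability tending to one. Every other stratum either is at positive distance from $P$ or, by (iii), has larger dimension than $\mathcal Y$. So $\mathcal Y$ is chosen with probability tending to one, and $|\tilde P-P|=O_p(n^{-1/2})$.

The support is constant on $\mathcal Y$, so every smooth curve in $\mathcal Y$ starting at $P$ is a path. Take features adequate for $P$. The function $Q\mapsto V(Q)-Q\psi_P$ is smooth near $P$, and its derivative at $P$ along every such curve is zero. Hence
\[
v(\tilde P)-v(P)=(\tilde P-P)\psi_P+o_p(n^{-1/2}).
\]
Using $P\psi_P=\tilde P\psi_{\tilde P}=0$, we obtain
\[
\tilde v_n-v(P)=P_n\psi_P+(P_n-\tilde P)(\psi_{\tilde P}-\psi_P)+o_p(n^{-1/2}).
\]
The middle term is $o_p(n^{-1/2})$ by continuity on $\mathcal Y$.
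\end{proof}

\section{Proofs of the Horizon Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
(a) There are at most $CH$ rows, and $|u_\rho|\le H$. So Lemma~\ref{lem:orth} and \eqref{eq:adjoint} give $\|\psi_0\|^2\le CH^3$. Since $\psi_0$ is a gradient, $\sigma_\eff^2\le\|\psi_0\|^2$. By Lemma~\ref{lem:expand}(b), the $L_2$ norm of $V(P_n)-v(P)$ on $\mathcal E_n$ is at most $C\sqrt{H^3/n}+CH^3/n$. Markov's inequality gives the finite-sample claim.

(b) Let $I_\rho$ indicate that row $\rho$ of $\theta$ is used in generating the trajectory, and let $x_\rho$ be the value drawn from it. Under the logging policy, $p_\rho=\E I_\rho\in[1/C,1]$. The first-order coefficients of $v\circ\Theta$ in \eqref{eq:expand} are zero for rows of $\pi$. For the other rows,
\[
u_\rho(x)=\E_e[I_\rho]\;\E_e[\bar R\mid I_\rho=1,\,x_\rho=x]\qquad\text{for $\theta_\rho$-almost every }x.
\]
Put $s_\rho^2=\Var_{\theta_\rho}(u_\rho)$ and $D_\rho=I_\rho\,(u_\rho(x_\rho)-\theta_\rho u_\rho)$. Under either policy the $D_\rho$ have mean zero and are uncorrelated. This is because each is centered given all earlier draws, and rows of the same kernel are used on disjoint events.

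When the states are recorded, the likelihood is the product of the rows used. As for MDPs \citep{drl}, the tangent space then consists of the sums $\sum_\rho I_\rho f_\rho(x_\rho)$ with $f_\rho\in L_2^0(\theta_\rho)$. The corresponding derivative of the value is $\sum_\rho\theta_\rho[u_\rho f_\rho]$. So the efficient influence function is $\sum_\rho D_\rho/p_\rho$, and
\[
\sigma_\full^2=\sum_\rho s_\rho^2/p_\rho.
\]

Multiply each $\theta_\rho$ by $1+\epsilon(u_\rho-\theta_\rho u_\rho)/p_\rho$. Along this path the value has derivative $\sigma_\full^2$. The observed score is $\E[\sum_\rho D_\rho/p_\rho\mid\tau]$, whose norm is at most $\sigma_\full$. The Cauchy--Schwarz inequality gives $\sigma_\full\le\sigma_\eff$.

Conversely, $\theta_\rho\ge\alpha\Lambda_\rho$ implies $\Var_{\Lambda_\rho}(u_\rho)\le s_\rho^2/\alpha$. By \eqref{eq:gradients}, Lemma~\ref{lem:orth} and \eqref{eq:l2},
\[
\sigma_\eff^2\le\|\psi_{v\circ\Theta}\|^2\le C\sum_\rho s_\rho^2\le C\sigma_\full^2.
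\]
Finally, $\E_e[\bar RD_\rho]=s_\rho^2$ and $\E_eD_\rho^2\le s_\rho^2$. Applying Cauchy--Schwarz to the covariance of $\bar R$ and $\sum_\rho D_\rho$ gives
\begin{equation}\label{eq:bessel}
\sum_\rho s_\rho^2\le\Var_e(\bar R)\le H^2.
\end{equation}
This completes the proof. Neither \eqref{eq:bessel} nor the formula for $\sigma_\full^2$ uses the condition $\theta_\rho\ge\alpha\Lambda_\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
In the notation of \citet{bk}, $E_t$ is the action of the deterministic target policy, $q^{(t)}$ is the action bridge function, and $\eta_{H+1}=\prod_{t\le H}\ind{A_t=E_t}q^{(t)}$. Their Appendix B shows that weighting an outcome by $\ind{A_t=E_t}q^{(t)}$ gives its mean when the $t$th logged action is replaced by the target action, provided the earlier actions already follow the target. Applying this for $t=1,\dots,H$, with the product of the later weights as the outcome, gives $\E\eta_{H+1}=1$.

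The weight vanishes outside the event that $A_t=E_t$ for all $t$, which has probability at most $\bar\pi^H$. By Cauchy--Schwarz, $\E\eta_{H+1}^2\ge\bar\pi^{-H}$. The reward $R_H$ enters $\psi_\DR$ only through the term $\gamma^{H-1}\eta_{H+1}R_H$. Conditioning on all variables drawn before $R_H$ gives $\sigma_\DR^2\ge\gamma^{2H-2}\varsigma^2\,\E\eta_{H+1}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:toy}]
Every $p_\rho$ is at least $1/4$, so \eqref{eq:bessel} gives $\sigma_\full^2\le4H^2$. Proposition~\ref{prop:dr} with $\bar\pi=1/2$ and $\varsigma^2=24/25$ gives the bound on $\sigma_\DR^2$. Theorem~\ref{thm:horizon}(a) gives the upper bound on $\sigma_\eff^2$.

For the lower bound, let action $0$ move state $-1$ to $+1$ with probability $\epsilon$ at every time. Since $P$ has full support on a finite set, this defines a path; call its score $g$. Under the target policy, $\E_eR_t=(1-(1-\epsilon)^{t-1})/5$. So the value has derivative $H(H-1)/10$.

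To bound $\|g\|$, condition on the actions, whose law does not depend on $\epsilon$. Cut the time axis after each action $1$. The resulting runs carry independent data, with $O_0$ assigned to the first. Thus $g$ is a sum of conditionally independent, centered run scores.

For a run of length $\ell$, let $Q_i$ be the law of its data when the state is $-1$ for the first $i$ steps and $+1$ afterward. At $\epsilon=0$ the law of the run is at least $Q_\ell/2$, and its derivative is $\frac12\sum_{i=1}^{\ell-1}(Q_i-Q_\ell)$. Each bit whose law differs between $Q_i$ and $Q_\ell$ contributes the factor
\[
\frac{(3/5)^2}{2/5}+\frac{(2/5)^2}{3/5}=\frac76
\]
to $1+\chi^2(Q_i\,\|\,Q_\ell)$, and there are at most $2\ell$ such bits. By the triangle inequality, the run score has second moment at most $\ell^2(49/36)^\ell$. The expected number of runs of length $\ell$ is at most $H2^{1-\ell}$. Therefore
\[
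\|g\|^2\le2H\sum_{\ell\ge1}\ell^2(49/72)^\ell=O(H),
\]
and $\sigma_\eff^2\ge(H(H-1)/10)^2/\|g\|^2\ge c_1H^3$.
\end{proof}

\end{document}
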